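# From the Primal-Dual Gap Function to the True Duality Gap by Reweighting and One Proximal Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence rates for bilinear saddle point problems are often stated for the primal-dual gap function, that is, the Lagrangian gap at a saddle point. This function can vanish away from the solution set. For this reason Chang and Yang analyzed the golden ratio primal-dual algorithm a second time, in terms of function value residual and constraint violation. We ask whether a result of the first kind already implies one of the second kind, whatever the algorithm.

Consider any deterministic, dimension-free full-splitting method that works with linear combinations of its earlier vectors, possibly adaptively. Suppose that, on all convex problems with $\|K\|\le L$, it bounds the primal half of the gap function by a weighted squared distance $Q$ to the saddle point. We prove that, after at most one more proximal step, suitable convex combinations of its proximal points satisfy the gap bound with the *same* $Q$ at *every* comparison point. This controls the residual, the violation and, on bounded domains, the true duality gap. If the hypothesis is known only when the primal function is strongly convex, the conclusion holds on that class with $Q$ increased by its value at the new point. This preserves $\mathcal O(1/N^2)$ rates when the proximal points are bounded. Neither the reweighting nor the extra step can be omitted.

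Finally, for convex problems whose domains lie within distances $R_x,R_y$ of the initial points, the best worst-case value that these methods attain with $n\ge2$ proximal evaluations is exactly $LR_xR_y/(n-1)$, for the gap function and the true duality gap alike.

**Key words:** *bilinear saddle point problem, primal-dual gap function, duality gap, accuracy certificate, golden ratio primal-dual algorithm, oracle complexity*

**Mathematics Subject Classification:** *49M29, 65K10, 65Y20, 90C25*

## 1 Introduction

Let $g:\mathbb R^q\to(-\infty,+\infty]$ and $f:\mathbb R^p\to(-\infty,+\infty]$ be closed proper convex functions, and let $K:\mathbb R^q\to\mathbb R^p$ be linear. We study the saddle point problem

$$\min_{x}\max_{y}\ \Psi(x,y):=g(x)+\langle Kx,y\rangle-f^*(y),\tag{1.1}$$

where $f^*$ is the conjugate of $f$. Its primal and dual objectives are

$$\mathcal P(x):=\sup_y\Psi(x,y)=g(x)+f(Kx),\qquad \mathcal D(y):=\inf_x\Psi(x,y)=-f^*(y)-g^*(-K^\top y).$$

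We call $\mathcal P(x)-\mathcal D(y)$ the *true duality gap*. Minimizing $\mathcal P$ is the same as solving

$$\min_{x,w}\ \{\Phi(x,w):=g(x)+f(w)\ \text{ s.t. }\ Kx-w=0\},\tag{1.2}$$

whose Lagrangian is $\mathcal L(x,w,y):=\Phi(x,w)+\langle y,Kx-w\rangle$. Fenchel's inequality gives $\mathcal L(x,w,y)\ge\Psi(x,y)$.

For a saddle point $(\bar x,\bar y)$ of (1.1), put

$$P(x):=g(x)-g(\bar x)+\langle K(x-\bar x),\bar y\rangle,\qquad D(y):=f^*(y)-f^*(\bar y)-\langle K\bar x,y-\bar y\rangle .$$

Both functions are nonnegative. Their sum $G(x,y):=P(x)+D(y)$ is the *primal-dual gap function*. It satisfies $G(x,y)\le\mathcal P(x)-\mathcal D(y)$.

### 1.1 Notation

We write $\mathrm{Prox}_h(u):=\arg\min_x\{h(x)+\frac12\|x-u\|^2\}$. The indicator function of a set $C$ is $\iota_C$, and $\phi=(1+\sqrt5)/2$.

A *problem* is a tuple $\Pi=(g,f,K,x_0,y_0)$, where $(x_0,y_0)$ is the initial point. For $L>0$ and $\gamma\ge0$, the class $\mathcal C(L,\gamma)$ consists of all problems, on Euclidean spaces of any finite dimensions, with $\|K\|\le L$ and $g-\frac\gamma2\|\cdot\|^2$ convex. A problem in this class need not have a saddle point. Strong convexity of $f^*$ is covered by exchanging $(g,K)$ and $(f^*,-K^\top)$.

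### 1.2 Related algorithms and results

Full-splitting methods access (1.1) only through the two proximal mappings and products with $K$ and $K^\top$. The best known one is due to Chambolle and Pock [1, 2]. Building on Malitsky [10], Chang and Yang [3] introduced the golden ratio primal-dual algorithm (GRPDA). With $z_0=x_0$, it reads

$$z_{n+1}=\tfrac{\psi-1}{\psi}x_n+\tfrac1\psi z_n,\qquad x_{n+1}=\mathrm{Prox}_{\tau g}(z_{n+1}-\tau K^\top y_n),\qquad y_{n+1}=\mathrm{Prox}_{\sigma f^*}(y_n+\sigma Kx_{n+1}).\tag{1.3}$$

They proved ergodic rates for $G$, of order $1/N$ in general and of order $1/N^2$ for a variant that exploits strong convexity. In [4] they returned to the method because $G$ may vanish at nonstationary points. Using the framework of Sabach and Teboulle [14], they obtained rates for the residual and the constraint violation of (1.2), and for the true duality gap when $f$ and $g^*$ are Lipschitz.

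Other general routes to such estimates include those of Davis [6] and of Dai and Yan [5]. Like [14], they start from an inequality for one iteration of the algorithm, so they require a look inside its proof.

For minimization problems there are results that start from a guarantee instead. Nemirovski, Onn and Rothblum [12] developed accuracy certificates, which are weights on the search points that prove near-optimality. Dünner et al. [8] convert suboptimality bounds into duality gap bounds when one term is smooth. The closest work we know is that of Grimmer and Wang [9]. They show, under mild conditions, that a guarantee on the objective gap of a first-order method for *unconstrained minimization* implies a guarantee on a computable primal-dual gap at the same rate. Our Lemma 3.3 is in the same spirit, and it is a form of the duality behind performance estimation [7, 15].

Lower bounds of order $1/N$ for (1.1) go back to Nemirovsky [11]; see also Ouyang and Xu [13].

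### 1.3 Motivation and contributions

On a single problem, the objection raised in [4] is clearly valid: if $g$ and $f^*$ are affine and a saddle point exists, then $G\equiv0$. A convergence theorem, however, is a statement about all problems at once. This suggests the following question.

> *Does a worst-case bound on $G$, used as a black box, force the same bound on the conventional optimality measures?*

For saddle point problems there is an obstacle that does not occur in minimization. Duality produces one set of multipliers for $g$ and another for $f^*$, and the two sets need not have the same sum. The difference leaves behind a multiple of $\Psi(x,y)$, which contains the indefinite term $\langle Kx,y\rangle$. In general no choice of weights removes it. We show that one explicit proximal step does, at no loss.

The following results hold for the methods of Definition 2.1.

- For $\gamma=0$, a bound $P(x^{\rm out})\le Q(\bar x,\bar y)$ over the class, with $Q$ as in (2.1), implies $\mathcal L(\hat x,\hat w,y)-\Psi(x,\hat y)\le Q(x,y)$ for all $(x,y)$. The new point costs at most one proximal evaluation and one matrix-vector product (Theorem 3.6). Only the primal half of $G$ is needed, and the conclusion holds even for problems without saddle points.
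- For $\gamma>0$, the same is true with $Q(x,y)+Q(\hat x,\hat y)$ on the right. In both cases we deduce bounds for the measures used in [4] (Corollary 3.7).
- Both modifications are needed. An average of GRPDA iterates can have $G=\mathcal O(1/N)$ and worst-case violation at least of order $N^{-1/2}$. Without the extra step, the theorem fails even if $Q$ is multiplied by an arbitrary constant (Section 4.1).
- For convex problems with bounded domains, $G$ and the true duality gap have the same minimax value $LR_xR_y/(n-1)$ (Theorem 4.4). After $N$ iterations, that is, $n=2N$ proximal evaluations, the estimates in [1, 2] give $LR_xR_y/N$. The optimal value is asymptotically half of this.

The weights in Theorem 3.6 come from a separation argument. For a fixed-step method they are constants, independent of the problem. For an adaptive method they depend only on numbers observed during the run. We make no claim about the arithmetic cost of finding them.

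### 1.4 Organization

Section 2 describes the methods and the hypothesis. Section 3 proves the transfer theorem. Section 4 shows that it is sharp and determines the minimax values. Section 5 concludes.

## 2 Preliminaries

We first make precise what a method is.

**Definition 2.1.** A *method* for $\mathcal C(L,\gamma)$ keeps a list of primal vectors, starting with $x_0$, and a list of dual vectors, starting with $y_0$. At each step it forms a linear combination $u$ of the primal list or $v$ of the dual list. It then computes one of

$$Ku,\qquad K^\top v,\qquad \mathrm{Prox}_{\tau g}(u),\qquad \mathrm{Prox}_{\sigma f^*}(v)\qquad(\tau,\sigma>0),$$

and appends the result to the appropriate list. A proximal evaluation also returns the function value at the new point. The *record* is the sequence of these values and of all inner products within each list.

On every problem the method stops after finitely many steps, having used each proximal mapping at least once. It returns linear combinations $x^{\rm out},y^{\rm out}$ and declares a bound

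$$Q(x,y)=\frac a2\|x-x^c\|^2+\frac b2\|y-y^c\|^2+\eta,\tag{2.1}$$

where $a,b>0$, $\eta\ge0$, and $x^c,y^c$ are linear combinations of the lists.

All decisions (operations, coefficients, stepsizes, stopping, and $a,b,\eta$) are functions of the record so far. The method is *fixed-step* if they do not depend on the record.

This definition allows variable stepsizes, linesearch and restarts. It excludes randomized methods, coordinate-dependent preconditioners and linear solves with $K$.

**Assumption 2.2.** For every problem in $\mathcal C(L,\gamma)$ with $\mathrm{dom}(g)$ and $\mathrm{dom}(f^*)$ bounded, and every saddle point $(\bar x,\bar y)$ of it, the method satisfies $P(x^{\rm out})\le Q(\bar x,\bar y)$.

Since $D\ge0$, any bound $G(x^{\rm out},y^{\rm out})\le Q(\bar x,\bar y)$ implies this assumption.

For example, let $\psi\in(1,\phi]$ and $\tau\sigma L^2<\psi$. Suppose that $\mathcal P$ has a minimizer and that $K\tilde x\in\mathrm{ri}(\mathrm{dom}(f))$ for some $\tilde x\in\mathrm{ri}(\mathrm{dom}(g))$. Then [3, Theorem 3.2 and its proof] shows that (1.3) satisfies

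$$\frac1N\sum_{n=1}^NG(x_n,y_n)\le Q_N(\bar x,\bar y):=\frac{\psi\|\bar x-z_2\|^2}{2(\psi-1)\tau N}+\frac{\|\bar y-y_0\|^2}{2\sigma N}.\tag{2.2}$$

These hypotheses hold when both domains are bounded, because $f$ is then finite everywhere. So $N$ iterations of GRPDA with uniform averaging satisfy Assumption 2.2 with $\gamma=0$.

Now consider one run of an arbitrary method. Let $x_i=\mathrm{Prox}_{\tau_ig}(u_i)$ and $y_j=\mathrm{Prox}_{\sigma_jf^*}(v_j)$, with $i,j\ge1$, be its *proximal points*. They come with subgradients

$$\xi_i:=(u_i-x_i)/\tau_i\in\partial g(x_i),\qquad w_j:=(v_j-y_j)/\sigma_j\in\partial f^*(y_j),$$

and hence with minorants

$$\begin{aligned}\ell_k(x)&:=g(x_k)+\langle\xi_k,x-x_k\rangle+\tfrac\gamma2\|x-x_k\|^2\le g(x),\\ m_l(y)&:=f^*(y_l)+\langle w_l,y-y_l\rangle=\langle w_l,y\rangle-f(w_l)\le f^*(y).\end{aligned}$$

Throughout, $i,k$ index primal proximal points and $j,l$ index dual ones. Define

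$$\begin{aligned}P_{ik}(x,y)&:=g(x_i)-\ell_k(x)+\langle K(x_i-x),y\rangle-\tfrac\gamma2\|x_i-x\|^2,\\ D_{jl}(x,y)&:=f^*(y_j)-m_l(y)-\langle Kx,y_j-y\rangle .\end{aligned}\tag{2.3}$$

These functions are finite everywhere. They are nonnegative at any saddle point, since $P(x)\ge\frac\gamma2\|x-\bar x\|^2$ and $D\ge0$.

We shall use the elementary inequality

$$\langle r-s,s-t\rangle\le\tfrac14\|r-t\|^2\tag{2.4}$$

and the following observation.

**Lemma 2.3.** *Let $\Pi,\tilde\Pi\in\mathcal C(L,\gamma)$, where $\tilde\Pi$ is posed on $\mathbb R^{q+1}\times\mathbb R^{p+1}$ with initial points $(x_0,0)$, $(y_0,0)$ and operator $\tilde K(x,t)=(Kx,\kappa t)$. Suppose that, for all proximal points of the run on $\Pi$,*

$$\tilde g(x_i,0)=g(x_i),\quad(\xi_i,0)\in\partial\tilde g(x_i,0),\quad\tilde f^*(y_j,0)=f^*(y_j),\quad(w_j,0)\in\partial\tilde f^*(y_j,0).$$

*Then the run on $\tilde\Pi$ is the run on $\Pi$ with a zero appended to every vector, and the two records coincide.*

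*Proof.* We use induction on the steps. Equal records lead to equal decisions. The operators $\tilde K$ and $\tilde K^\top$ preserve a zero last coordinate. The subgradient conditions give $\mathrm{Prox}_{\tau_i\tilde g}(u_i,0)=(x_i,0)$ and $\mathrm{Prox}_{\sigma_j\tilde f^*}(v_j,0)=(y_j,0)$. □

## 3 The transfer theorem and its analysis

### 3.1 Existence of multipliers

The first lemma explains why a bound on $G$ says more than it appears to. A point at which all the functions (2.3) are positive can be turned into a saddle point without changing the run.

**Lemma 3.1.** *Consider a run on $\Pi\in\mathcal C(L,\gamma)$, a point $(x^\circ,y^\circ)$ and a number $s>0$. Suppose that*

$$P_*:=\min_{i,k}P_{ik}(x^\circ,y^\circ)\ge\gamma s^2,\qquad D_*:=\min_{j,l}D_{jl}(x^\circ,y^\circ)\ge0 .$$

*Then there is a problem $\tilde\Pi\in\mathcal C(L,\gamma)$ as in Lemma 2.3 with the following properties.*

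(i) *$\mathrm{dom}(\tilde g)$ is the convex hull of $(x^\circ,s)$ and the points $(x_i,0)$. Likewise, $\mathrm{dom}(\tilde f^*)$ is the convex hull of $(y^\circ,s)$ and the points $(y_j,0)$.*

(ii) *$((x^\circ,s),(y^\circ,s))$ is a saddle point. With respect to it, $\tilde P(x,0)\ge P_*-\gamma s^2$ and $\tilde D(y,0)\ge D_*$ for all $x,y$.*

*Proof.* Take $\tilde K(x,t)=(Kx,0)$. Introduce nodes and heights

$$X_i=(x_i,0),\quad c_i=g(x_i),\qquad X_\circ=(x^\circ,s),\quad c_\circ=\max_k\ell_k(x^\circ)+\tfrac\gamma2s^2 .$$

Define

$$\tilde g(X):=\frac\gamma2\|X\|^2+\min\Big\{\sum_r\omega_r\big(c_r-\tfrac\gamma2\|X_r\|^2\big):\ \omega\ge0,\ \sum_r\omega_r=1,\ \sum_r\omega_rX_r=X\Big\},$$

where $r$ runs over all nodes and $\min\emptyset=+\infty$. The second term is polyhedral. Hence $\tilde g$ is closed, proper and $\gamma$-strongly convex, and its domain is as in (i).

If $\varphi$ is any function for which $\varphi-\frac\gamma2\|\cdot\|^2$ is affine, then

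$$\tilde g(X)-\varphi(X)=\min_\omega\sum_r\omega_r\big(c_r-\varphi(X_r)\big),\tag{3.1}$$

with $\omega$ constrained as above.

First take $\varphi(x,t)=\ell_k(x)+\frac\gamma2t^2$. Then $\varphi(X_r)\le c_r$ at every node, with equality at $X_k$. By (3.1), $\tilde g\ge\varphi$ with equality at $X_k$. Thus $\tilde g(X_k)=g(x_k)$ and $(\xi_k,0)=\nabla\varphi(X_k)\in\partial\tilde g(X_k)$.

Next take $\varphi(x,t)=c_\circ-\langle K(x-x^\circ),y^\circ\rangle+\frac\gamma2\|(x,t)-X_\circ\|^2$. Then $\varphi(X_\circ)=c_\circ$ and

$$c_i-\varphi(X_i)=\min_kP_{ik}(x^\circ,y^\circ)-\gamma s^2\ge P_*-\gamma s^2\ge0 .$$

Hence $\tilde g\ge\varphi$ with equality at $X_\circ$, which gives $-\tilde K^\top(y^\circ,s)\in\partial\tilde g(X_\circ)$. If $X=(x,0)$, every admissible $\omega$ has $\omega_\circ=0$, because $s>0$. Therefore

$$\tilde g(x,0)-\tilde g(X_\circ)+\langle K(x-x^\circ),y^\circ\rangle\ge\tilde g(x,0)-\varphi(x,0)\ge P_*-\gamma s^2 .$$

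Define $\tilde f^*$ in the same way, with $0$ in place of $\gamma$, nodes $(y_j,0)$ and $(y^\circ,s)$, and heights $f^*(y_j)$ and $\max_lm_l(y^\circ)$. The choice $\varphi(y,t)=m_l(y)$ gives the remaining conditions of Lemma 2.3. For the choice $\varphi(y,t)=\max_lm_l(y^\circ)+\langle Kx^\circ,y-y^\circ\rangle$, the height at $(y_j,0)$ exceeds $\varphi$ by $\min_lD_{jl}(x^\circ,y^\circ)\ge D_*$. As before, this yields $\tilde KX_\circ\in\partial\tilde f^*(y^\circ,s)$ and $\tilde D(y,0)\ge D_*$.

The two subgradient inclusions at $X_\circ$ and $(y^\circ,s)$ are the saddle point conditions. □

By a *family* we mean the set of all problems in $\mathcal C(L,\gamma)$ on which the method ends with one given record. For a fixed-step method, we instead take the whole class as the only family. In both cases the method makes the same decisions on all members of a family. In particular, the index sets and the numbers $a,b,\eta$ are common to them.

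**Lemma 3.2.** *For every family $\mathcal F$, the following set is convex:*

$$\Omega:=\Big\{\Big(\big(P_{ik}(x,y)-Q(x,y)\big)_{i,k},\ \big(D_{jl}(x,y)\big)_{j,l}\Big):\ \Pi\in\mathcal F,\ (x,y)\text{ arbitrary}\Big\}.$$

*Proof.* Let $\Pi^1,\Pi^2\in\mathcal F$, and let $\theta_1,\theta_2>0$ have sum one. Equip the product of the two primal spaces, and the product of the two dual spaces, with the inner product $\theta_1\langle\cdot,\cdot\rangle+\theta_2\langle\cdot,\cdot\rangle$. On these spaces let

$$g(x^1,x^2)=\theta_1g^1(x^1)+\theta_2g^2(x^2),\qquad f(w^1,w^2)=\theta_1f^1(w^1)+\theta_2f^2(w^2),\qquad K=K^1\oplus K^2,$$

and pair the initial points. This problem belongs to $\mathcal C(L,\gamma)$. The conjugate $f^*$ is the corresponding combination of the two conjugates. The operators $K,K^\top$ and both proximal mappings act componentwise.

By induction, the method makes the same decisions on the new problem as on $\Pi^1$ and $\Pi^2$. Its lists consist of pairs, and its record is the $(\theta_1,\theta_2)$-combination of the two records. Hence the new problem belongs to $\mathcal F$. At a point $((x^1,x^2),(y^1,y^2))$, each of $P_{ik}$, $D_{jl}$ and $Q$ is the same combination of its two counterparts. □

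**Lemma 3.3.** *Let Assumption 2.2 hold. For every family $\mathcal F$ there are numbers $\lambda_{ik},\mu_{jl}\ge0$ with $\sum\lambda_{ik}=1$ such that, for all $\Pi\in\mathcal F$ and all $(x,y)$,*

$$E(x,y):=Q(x,y)-\sum_{i,k}\lambda_{ik}P_{ik}(x,y)-\sum_{j,l}\mu_{jl}D_{jl}(x,y)\ge0.\tag{3.2}$$

*Proof.* We claim that $\Omega$ does not meet the open positive orthant. Otherwise there are a problem and a point with $P_*>Q(x^\circ,y^\circ)\ge0$ and $D_*>0$. For small $s>0$, Lemma 3.1 gives a problem with bounded domains on which the method returns $(x^{\rm out},0)$. Applying Assumption 2.2 to it, we get

$$P_*-\gamma s^2\le\tilde P(x^{\rm out},0)\le Q(x^\circ,y^\circ)+\tfrac{a+b}2s^2 .$$

Letting $s\downarrow0$ gives a contradiction.

By Lemma 3.2, a hyperplane separates $\Omega$ from the orthant. So there is a nonzero pair $(\lambda,\mu)\ge0$ with

$$\sum\lambda_{ik}(P_{ik}-Q)+\sum\mu_{jl}D_{jl}\le0$$

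for all problems in $\mathcal F$ and all points.

It remains to show that $\lambda\ne0$. Take $\Pi\in\mathcal F$ and extend it by

$$\tilde g(x,s)=g(x)+\tfrac\gamma2s^2,\qquad\tilde f^*(y,t)=f^*(y),\qquad\tilde K(x,s)=(Kx,Ls).$$

By Lemma 2.3 the extension belongs to $\mathcal F$. It satisfies $\tilde D_{jl}((x,s),(y,t))=D_{jl}(x,y)+Lst$, which is unbounded above in $(s,t)$. This rules out $\lambda=0$, and we normalize. □

### 3.2 The balancing step

Inequality (3.2) is not yet a gap estimate, because $\sum\mu_{jl}$ may differ from one. The next procedure supplies the missing weight.

**Algorithm 3.4 (Balancing and reweighting).**

**Step 0.** Run the method, and take $\lambda,\mu$ from Lemma 3.3. Set $\delta=\sum\mu_{jl}-1$ and $A=a+2\gamma$.

**Step 1.** If $\delta>0$, set $\tau=\delta/A$ and compute

$$u=\frac1A\Big(ax^c+\sum\lambda_{ik}(\gamma x_i+\gamma x_k-\xi_k)-K^\top\sum\mu_{jl}y_j\Big),\qquad x_+=\mathrm{Prox}_{\tau g}(u).$$

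Add $x_+$ to the primal proximal points, with the single new multiplier $\lambda_{++}=\delta$.

If $\delta<0$, set $\sigma=|\delta|/b$ and compute

$$v=\frac1b\Big(by^c-\sum\mu_{jl}w_l+K\sum\lambda_{ik}x_i\Big),\qquad y_+=\mathrm{Prox}_{\sigma f^*}(v).$$

Add $y_+$ to the dual proximal points, with the single new multiplier $\mu_{++}=|\delta|$.

**Step 2.** Both sets of multipliers now have sum $T:=\max\{1,1+\delta\}$. Return

$$\hat x=\frac1T\sum\lambda_{ik}x_i,\qquad\hat y=\frac1T\sum\mu_{jl}y_j,\qquad\hat w=\frac1T\sum\mu_{jl}w_l .$$

**Lemma 3.5.** *Let Assumption 2.2 hold. After Step 1, with the new multiplier included,*

$$\sum\lambda_{ik}P_{ik}(x,y)+\sum\mu_{jl}D_{jl}(x,y)\le Q(x,y)\quad\text{for all }(x,y).\tag{3.3}$$

*If $(\bar x,\bar y)$ is a saddle point, the new point satisfies $\frac a2\|x_+-\bar x\|^2\le Q(\bar x,\bar y)$ or $\frac b2\|y_+-\bar y\|^2\le Q(\bar x,\bar y)$, respectively.*

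*Proof.* If $\delta=0$ there is nothing to prove. Otherwise let $E$ be the function (3.2), and let $u$ and $v$ be given by the formulas in Step 1, all with the original multipliers. Expanding (2.1) and (2.3) gives

$$E(x,y)=\frac A2\|x\|^2+\frac b2\|y\|^2-\delta\langle Kx,y\rangle-A\langle u,x\rangle-b\langle v,y\rangle+\text{const}.$$

We complete the square in one variable at a time. Since $E\ge0$ everywhere, this yields

$$E(x,y)\ge\frac A2\Big\|u+\frac\delta AK^\top y-x\Big\|^2,\qquad E(x,y)\ge\frac b2\Big\|v+\frac\delta bKx-y\Big\|^2.\tag{3.4}$$

Let $\delta>0$. By (2.3), $P_{++}(x,y)\le\langle\xi_++K^\top y,x_+-x\rangle$, where $\xi_+=(u-x_+)/\tau$. Then (2.4) and (3.4) give

$$\delta P_{++}(x,y)\le A\langle u+\tau K^\top y-x_+,\,x_+-x\rangle\le\frac A4\|u+\tau K^\top y-x\|^2\le E(x,y).$$

If $\delta<0$, then in the same way

$$|\delta|D_{++}(x,y)=b\langle v-\sigma Kx-y_+,\,y_+-y\rangle\le\frac b4\|v-\sigma Kx-y\|^2\le E(x,y).$$

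In either case (3.3) follows.

At a saddle point the functions (2.3) are nonnegative, so $E(\bar x,\bar y)\le Q(\bar x,\bar y)$. Moreover, $\bar x=\mathrm{Prox}_{\tau g}(\bar x-\tau K^\top\bar y)$ and $\bar y=\mathrm{Prox}_{\sigma f^*}(\bar y+\sigma K\bar x)$. The last assertion now follows from (3.4), the nonexpansiveness of proximal mappings and $a\le A$. □

### 3.3 Convergence results

We can now prove the main result.

**Theorem 3.6.** *Let a method for $\mathcal C(L,\gamma)$ satisfy Assumption 2.2. On every problem in $\mathcal C(L,\gamma)$, Algorithm 3.4 uses at most one additional proximal evaluation and one additional matrix-vector product. For all $x\in\mathrm{dom}(g)$ and $y\in\mathbb R^p$, its output satisfies*

$$\mathcal L(\hat x,\hat w,y)-\Psi(x,\hat y)\le Q(x,y)+\frac\gamma2\|x-\hat x\|^2\tag{3.5}$$

*and*

$$\mathcal L(\hat x,\hat w,y)-\Psi(x,\hat y)\le Q(x,y)+Q(\hat x,\hat y).\tag{3.6}$$

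*If $(\bar x,\bar y)$ is a saddle point, then*

$$Q(\hat x,\hat y)\le4Q(\bar x,\bar y)+a\max_i\|x_i-\bar x\|^2+b\max_j\|y_j-\bar y\|^2,\tag{3.7}$$

*where the maxima are over the proximal points of the original run. The multipliers depend only on the record. For a fixed-step method they are the same for all problems.*

*Proof.* The statements about cost and multipliers hold by construction. Write $\Gamma(x,y)$ for the left side of (3.5).

Since $\ell_k\le g$ and $g-\frac\gamma2\|\cdot-x\|^2$ is convex,

$$\frac1T\sum\lambda_{ik}P_{ik}(x,y)\ge g(\hat x)-g(x)+\langle K(\hat x-x),y\rangle-\frac\gamma2\|\hat x-x\|^2 .$$

Since $m_l(y)=\langle w_l,y\rangle-f(w_l)$ and $f,f^*$ are convex,

$$\frac1T\sum\mu_{jl}D_{jl}(x,y)\ge f^*(\hat y)+f(\hat w)-\langle\hat w,y\rangle-\langle Kx,\hat y-y\rangle .$$

The two right sides add up to $\Gamma(x,y)-\frac\gamma2\|x-\hat x\|^2$. As $T\ge1$ and $Q\ge0$, inequality (3.3) gives (3.5).

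The function $\Gamma(x,y)+\frac\gamma2\|x\|^2$ is concave, and $\Gamma(\hat x,\hat y)=f(\hat w)+f^*(\hat y)-\langle\hat w,\hat y\rangle\ge0$. Let $M$ be the midpoint of $(x,y)$ and $(\hat x,\hat y)$. Concavity, followed by (3.5) at $M$, gives

$$\frac12\Gamma(x,y)+\frac\gamma8\|x-\hat x\|^2\le\Gamma(M)\le Q(M)+\frac\gamma8\|x-\hat x\|^2 .$$

Hence $\Gamma(x,y)\le2Q(M)\le Q(x,y)+Q(\hat x,\hat y)$, which is (3.6).

Finally,

$$Q(\hat x,\hat y)\le2Q(\bar x,\bar y)+a\|\hat x-\bar x\|^2+b\|\hat y-\bar y\|^2 .$$

The points $\hat x$ and $\hat y$ are convex combinations of proximal points, at most one of which is new. So (3.7) follows from Lemma 3.5. □

Put $B(x,y):=Q(x,y)$ if $\gamma=0$, and $B(x,y):=Q(x,y)+Q(\hat x,\hat y)$ if $\gamma>0$. The passage from Theorem 3.6 to the conventional measures is standard; compare [4, 14].

**Corollary 3.7.** *Under the hypotheses of Theorem 3.6, the following hold.*

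(i) *Let $(\bar x,\bar y)$ be a saddle point, let $c>0$ satisfy $c\ge2\|\bar y\|$, and put $C:=\max_{\|y\|\le c}B(\bar x,y)$. Then*

$$|\Phi(\hat x,\hat w)-\inf\mathcal P|\le C,\qquad\|K\hat x-\hat w\|\le 2C/c .$$

(ii) *$\mathcal P(\hat x)-\mathcal D(\hat y)\le\sup\{B(x,y):x\in\mathrm{dom}(g),\ y\in\mathrm{dom}(f^*)\}$. If $\gamma>0$ and $(\bar x,\bar y)$ is a saddle point, the supremum may be restricted to $\|x-\bar x\|\le L\|\hat y-\bar y\|/\gamma$.*

*Proof.* Let $r=K\hat x-\hat w$ and $\Delta=\Phi(\hat x,\hat w)-\inf\mathcal P$. We have $\Psi(\bar x,\hat y)\le\inf\mathcal P$. Taking $x=\bar x$ in Theorem 3.6 and maximizing over $\|y\|\le c$ therefore gives $\Delta+c\|r\|\le C$. Also $\mathcal L(\hat x,\hat w,\bar y)\ge\Psi(\hat x,\bar y)\ge\inf\mathcal P$, so $\Delta\ge-\frac c2\|r\|$. These two inequalities imply (i).

For (ii), use $\Psi(\hat x,y)\le\mathcal L(\hat x,\hat w,y)$ and take suprema. If $\gamma>0$, then $\Psi(\cdot,\hat y)$ is minimized at $\nabla g^*(-K^\top\hat y)$. The restriction follows because $\bar x=\nabla g^*(-K^\top\bar y)$ and $\nabla g^*$ is $\gamma^{-1}$-Lipschitz. □

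Thus rates carry over. Suppose that $a,b,\eta=\mathcal O(\varepsilon_N)$ as the number $N$ of iterations grows, and that the centers $x^c,y^c$ stay bounded. If $\gamma>0$, suppose also that the proximal points stay bounded. On a problem with a saddle point, the residual and the violation are then $\mathcal O(\varepsilon_N)$. So is the true duality gap, provided that $\mathrm{dom}(f^*)$ is bounded and either $\mathrm{dom}(g)$ is bounded or $\gamma>0$.

For GRPDA, the bound (2.2) alone therefore yields $\mathcal O(1/N)$ rates in the measures of [4], at the reweighted point. The next section shows that a black-box argument cannot always keep the original weights.

## 4 Sharpness and exact worst-case values

### 4.1 Both modifications are needed

**Proposition 4.1.** *Let $\psi\in(1,\phi]$ and $\tau=\sigma=L=1$. For all large $N$ there is a set $I_N\subset\{1,\dots,N\}$ with the following properties.*

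(i) *The averages $x^{\rm out},y^{\rm out}$ of the GRPDA iterates over $I_N$ satisfy $G(x^{\rm out},y^{\rm out})\le4Q_N(\bar x,\bar y)$ on every problem covered by (2.2).*

(ii) *On one such problem, whose unique saddle point is at distance one from $(x_0,y_0)$, we have $\|Kx^{\rm out}-w\|\ge1/(5\sqrt N)$ for every $w\in\mathrm{dom}(f)$.*

*Proof.* Take $p=q=1$, $g=0$, $f=\iota_{\{0\}}$, $K=\varepsilon:=N^{-1/2}$, $x_0=1$ and $y_0=0$. Eliminating $z_n$ and $y_n$ from (1.3) gives

$$x_1=1,\qquad x_2=1-\varepsilon^2,\qquad x_{n+2}=(2-\varepsilon^2)x_{n+1}-(1-\varepsilon^2/\psi)x_n\quad(n\ge1).$$

For large $N$ the characteristic roots are $re^{\pm\mathrm i\omega}$, with $r^2=1-\varepsilon^2/\psi$ and $\omega\sim\varepsilon\sqrt{1-1/\psi}$. Hence

$$x_{n+1}=r^n(\cos n\omega+\kappa\sin n\omega),\qquad\kappa=-\frac{\varepsilon^2}{2r\sin\omega}=\mathcal O(\varepsilon).$$

Let $I_N=\{n+1:0\le n<N,\ \cos n\omega\ge\frac12\}$. Since $\omega\to0$ and $N\omega\to\infty$, we have $|I_N|/N\to\frac13$. So $|I_N|\ge N/4$ for large $N$. Part (i) now follows from (2.2) and from the convexity and nonnegativity of $G$.

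For $n<N$ we have $r^n\ge(1-1/N)^{N/2}\ge\frac12$. Thus $x_n\ge\frac15$ for all $n\in I_N$ when $N$ is large, which proves (ii). □

**Proposition 4.2.** *On $\mathcal C(1,0)$, consider the fixed-step method that ignores the initial point and returns*

$$x_1=\mathrm{Prox}_g(0),\qquad y_1=\mathrm{Prox}_{f^*}(3Kx_1).$$

*It satisfies $G(x_1,y_1)\le12(\|\bar x\|^2+\|\bar y\|^2)$ for every saddle point. However, on some problem with a saddle point, $\Psi(x_1,0)-\Psi(0,y_1)>0$.*

Here $Q(0,0)=0$, and $(x_1,y_1)$ is the only convex combination available. So without the extra step, (3.5) fails even when all of $G$ is bounded and $Q$ is multiplied by an arbitrary constant.

*Proof.* Let $R^2=\|\bar x\|^2+\|\bar y\|^2$. Nonexpansiveness gives $\|x_1-\bar x\|\le\|\bar x-K^\top\bar y\|\le\sqrt2R$. The subgradient inequality and (2.4) give

$$P(x_1)\le\tfrac14\|\bar x-K^\top\bar y\|^2\le\tfrac12R^2,\qquad D(y_1)\le\tfrac14\|3Kx_1-K\bar x-\bar y\|^2\le\tfrac14(3\sqrt2+\sqrt5)^2R^2\le11R^2 .$$

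For the second claim, take $p=q=1$, $K=1$, $g(x)=-x$ and $f^*(y)=\frac32y$. The saddle point is $(\frac32,1)$. We find $x_1=1$, $y_1=\frac32$ and $\Psi(x_1,0)-\Psi(0,y_1)=\frac54$. □

### 4.2 The minimax values coincide

Fix $R_x,R_y>0$ and $n\ge2$. Let $\mathcal B$ be the set of problems in $\mathcal C(L,0)$ for which $\mathrm{dom}(g)$ and $\mathrm{dom}(f^*)$ lie in the closed balls of radii $R_x$ and $R_y$ about $x_0$ and $y_0$.

The following scheme is the over-relaxed method of [2] with relaxation parameter two, except that the first and last steps have half the weight.

**Algorithm 4.3.**

**Step 0.** Set $\tau=R_x/(LR_y)$, $\sigma=R_y/(LR_x)$ and $(u,v)=(x_0,y_0)$. Let $\rho_1=\rho_n=1$, and let $\rho_k=2$ for $1<k<n$.

**Step 1.** For $k=1,\dots,n$, compute

$$\begin{aligned}x_k&=\mathrm{Prox}_{\tau g}(u-\tau K^\top v),&u&\leftarrow u+\rho_k(x_k-u)&&\text{if $k$ is odd},\\ y_k&=\mathrm{Prox}_{\sigma f^*}(v+\sigma Ku),&v&\leftarrow v+\rho_k(y_k-v)&&\text{if $k$ is even}.\end{aligned}$$

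**Step 2.** Return $x^{\rm out}=\frac1{n-1}\sum_{k\text{ odd}}\rho_kx_k$ and $y^{\rm out}=\frac1{n-1}\sum_{k\text{ even}}\rho_ky_k$.

The weights in each of the two sums add up to $n-1$.

**Theorem 4.4.** *On every problem in $\mathcal B$, Algorithm 4.3 satisfies*

$$G(x^{\rm out},y^{\rm out})\le\mathcal P(x^{\rm out})-\mathcal D(y^{\rm out})\le\frac{LR_xR_y}{n-1}.$$

*Conversely, consider any method in the sense of Definition 2.1 that uses at most $n$ proximal evaluations and any number of products. The supremum of $G(x^{\rm out},y^{\rm out})$ over the problems in $\mathcal B$ and their saddle points is at least $LR_xR_y/(n-1)$.*

*Proof. Upper bound.* Fix $(x,y)\in\mathrm{dom}(g)\times\mathrm{dom}(f^*)$ and put

$$H_\theta(u,v):=\frac{\|x-u\|^2}{2\tau}+\frac{\|y-v\|^2}{2\sigma}+\theta\langle K(x-u),y-v\rangle .$$

Since $\tau\sigma L^2=1$, this is nonnegative for $|\theta|\le1$.

Let $(u,v)$ be the state before step $k$. If $k$ is odd, the subgradient inequality gives

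$$\Psi(x_k,y)-\Psi(x,y)\le\pi_k:=\big\langle\tau^{-1}(u-x_k)+K^\top(y-v),\,x_k-x\big\rangle .$$

Expanding the squares shows that, for any $\rho$,

$$\rho\pi_k=H_{1-\rho}(u,v)-H_1\big(u+\rho(x_k-u),v\big)-\frac{\rho(2-\rho)}{2\tau}\|x_k-u\|^2 .$$

If $k$ is even, then symmetrically $\Psi(x,y)-\Psi(x,y_k)\le\pi_k:=\langle\sigma^{-1}(v-y_k)-K(x-u),\,y_k-y\rangle$, and

$$\rho\pi_k=H_{\rho-1}(u,v)-H_{-1}\big(u,v+\rho(y_k-v)\big)-\frac{\rho(2-\rho)}{2\sigma}\|y_k-v\|^2 .$$

With $\rho=\rho_k$, these identities telescope for $k=1,\dots,n-1$. They give $\sum_{k<n}\rho_k\pi_k\le H_0(x_0,y_0)-H$, where $H\ge0$ is the value of $H_1$ (for even $n$) or $H_{-1}$ (for odd $n$) before the last step. The identity for $k=n$, used with $\rho=2$, gives $2\pi_n\le H$, so $\pi_n\le H$. Therefore

$$\sum_{k=1}^n\rho_k\pi_k\le H_0(x_0,y_0)\le LR_xR_y .$$

The terms $\Psi(x,y)$ cancel, because the odd and even weights have the same sum. Jensen's inequality and a supremum over $(x,y)$ prove the upper bound.

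*Lower bound.* We combine Lemma 3.1 with a chain construction of the kind used in [11, 16]. Take $x_0=0$ and $y_0=0$. All vectors vanish until the first proximal evaluation, so the type of that evaluation does not depend on the problem. By symmetry we may assume that it concerns $g$.

Let $m=n-1$, $p=q=m$ and $K=LI$. Writing superscripts for coordinates, define

$$U=\{x:x^{(2k-1)}=x^{(2k)}\text{ for }2\le2k\le m\},\qquad V=\{y:y^{(2k)}=-y^{(2k+1)}\text{ for }3\le2k+1\le m\}.$$

Fix $\theta\in(0,1)$, and put $\alpha=\theta R_x/\sqrt m$ and $\beta=\theta R_y/\sqrt m$. Let

$$g=\iota_{U\cap\{\|x\|\le R_x\}},\qquad f^*(y)=L\alpha y^{(1)}+\iota_{V\cap\{\|y\|\le R_y\}}(y).$$

On the domains, $\Psi(x,y)=L\langle x-\alpha e_1,y\rangle$, where $e_1,\dots,e_m$ is the standard basis. The points

$$x^\circ=\alpha(1,1,\dots,1),\qquad y^\circ=\beta(-1,1,-1,\dots)$$

belong to these domains.

Let $W_r=\mathrm{span}\{e_1,\dots,e_r\}$ and $W_0=\{0\}$. Each proximal mapping is a projection onto $U$ or $V$ followed by a scaling; for $f^*$ it is preceded by a shift along $e_1$. Hence, for $r<m$, both map $W_r$ into $W_{r+1}$. Moreover, $\mathrm{Prox}_{\tau g}$ preserves $W_r$ for even $r$, and $\mathrm{Prox}_{\sigma f^*}$ preserves $W_r$ for odd $r$.

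The first evaluation returns zero, so all arguments of the at most $n$ evaluations lie in $W_{n-2}=W_{m-1}$. Consequently, if $m$ is odd, every $x_i$ has last coordinate zero. If $m$ is even, every $y_j$ has last coordinate zero. Cancelling coordinates in pairs, we obtain in both cases

$$\Psi(x_i,y^\circ)=L\alpha\beta,\qquad\Psi(x^\circ,y_j)=0 .$$

Furthermore, $\Psi(x^\circ,y^\circ)$ equals $L\alpha\beta$ for even $m$ and $0$ for odd $m$.

Since $\ell_k\le g$ and $m_l\le f^*$, the numbers in Lemma 3.1 satisfy

$$P_*\ge L\alpha\beta-\Psi(x^\circ,y^\circ)\ge0,\qquad D_*\ge\Psi(x^\circ,y^\circ)\ge0 .$$

For small $s$, the problem produced by that lemma belongs to $\mathcal B$, because $\theta<1$. On it, the output of the method has

$$G\ge P_*+D_*\ge L\alpha\beta=\theta^2LR_xR_y/m .$$

Letting $\theta\uparrow1$ completes the proof. □

**Remark 4.5.** Theorem 4.4 shows that Theorem 3.6 is tight for $\gamma=0$ at every horizon. Let $m\ge2$, and run $m$ steps of the above scheme with weights $1,2,\dots,2$. If $m$ is even, start on the dual side, so that the last step is always primal. The primal weights then add up to $m$.

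Take a saddle point as $(x,y)$ in the telescoping argument, and discard the nonnegative dual terms. This shows that the primal average satisfies Assumption 2.2 with

$$Q(x,y)=\frac1m\Big(\frac{\|x-x_0\|^2}{2\tau}+\frac{\|y-y_0\|^2}{2\sigma}\Big).$$

On $\mathcal B$, Corollary 3.7(ii) then bounds the true duality gap by $LR_xR_y/m$, using at most $m+1$ proximal evaluations. By Theorem 4.4, no method achieves this bound with $m$ evaluations, and none improves it with $m+1$.

## 5 Conclusions

The primal-dual gap function is a poor measure of accuracy on an individual problem, but a worst-case bound on it is a strong statement. For the deterministic, dimension-free methods considered here, a bound of the form (2.1) over all convex problems extends to all comparison points with the same constants. The price is a reweighting and one proximal step, and neither can be dropped. On bounded domains, the gap function and the true duality gap have the same minimax value.

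In the strongly convex case our bound has the additional term $Q(\hat x,\hat y)$, and we do not know whether it can be removed. We also leave open the extension to randomized methods and to problems with an additional smooth term accessed through its gradient.
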